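# A SHORT SELF-CONTAINED PROOF OF LAURENT'S CONTRACTION BOUND FOR THE LOVÁSZ–SCHRIJVER RELAXATIONS OF MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent [*SIAM J. Optim.*, 12 (2001), pp. 345–375] proved that $k$ rounds of the Lovász–Schrijver procedure turn the metric polytope of a graph into its cut polytope whenever all $K_5$-minors can be destroyed by contracting $k$ edges. Her proof rests on the case $k=0$, a theorem of Seymour and of Barahona and Mahjoub. We give a short proof of the whole result, that case included, from linear algebra and Carathéodory's theorem. In a minimal counterexample, a count in the style of Lehman shows that the tight circuits through one node define a graph of minimum degree at least three on its neighbors. A $K_4$-minor of this graph, together with the node, gives a $K_5$-minor. No planarity, matching theory, or decomposition theorem is used.

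**Key words.** cut polytope, metric polytope, lift-and-project, graph minor

**AMS subject classifications.** 05C83, 52B12, 90C27

## 1. Introduction

The operator $N$ of Lovász and Schrijver [10] strengthens a linear relaxation of a problem in $d$ binary variables, and reaches the integer hull within $d$ rounds. For max-cut on a graph $G=(V,E)$, the integer hull is the cut polytope $\mathrm{CUT}(G)$, the usual relaxation is the metric polytope $\mathrm{MET}(G)$, and $d=|E|$. Laurent [8] found a much better bound for this problem. She proved that, for $F\subseteq E$,

$$\mathrm{CUT}(G)=\mathrm{conv}\{x\in \mathrm{MET}(G)\mid x_e=\pm1 \text{ for all } e\in F\}$$

if and only if $G/F$ has no $K_5$-minor. In that case $|F|$ rounds are enough. In particular, $n-4$ rounds are enough for a graph on $n\ge4$ nodes.

The proof in [8] is an induction on $|F|$, and its difficulty lies in the quoted base case $F=\emptyset$. That case is due to Barahona and Mahjoub [3], following Seymour's result [12] for the cut cone. We know of two routes to it.

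- The first (see [2, 12]) uses Wagner's decomposition [14] of the graphs with no $K_5$-minor. It needs a polyhedral theorem for the planar pieces, a separate treatment of the graph $V_8$, and a gluing argument.
- The second goes through Guenin's stronger theorem [7] on weakly bipartite signed graphs (see also [6]). Schrijver's short proof [11] of that theorem quotes Lehman's structure theorem [9] for minimally nonideal clutters. It then analyzes three circuits together with three covers, and applies a lemma on odd-$K_4$ minors.

In this paper we prove Laurent's theorem and its base case directly. All edges of $F$ are contracted at once; stating the inequalities for closed walks removes the induction and the case distinctions on circuits in [8]. For the base case, we show that each edge of a minimal counterexample lies on three tight circuits that share no other edge. We then join two neighbors $u,u'$ of a fixed node $v$ when the path $uvu'$ lies on a tight circuit. The resulting graph, the *link* of $v$, has minimum degree at least three, and this yields the $K_5$-minor.

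The link argument is the main simplification, and we have not found it in the literature. It replaces the whole construction of a signed minor in [7, 11]. The counting that precedes it is adapted from Lehman's theorem and Seymour's proof of it [13]. We prove the part we need in full. It is short here because blockers, degenerate projective planes, and regularity of the incidence matrix play no role. The idea of using three circuits through one edge, and of controlling their intersections by linear independence, comes from [7, 11].

Section 2 recalls the Lovász–Schrijver (LS) procedure, and section 3 treats the two polytopes and contraction. Section 4 derives the main theorem and the bounds on the number of rounds (Theorem 4.3 and Corollaries 4.4 and 4.5 of [8]). The base case is proved in section 5. An appendix proves the one elementary fact about minors that we use.

## 2. The LS procedure

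Let $K\subseteq[-1,1]^d$ be a polytope and $\tilde K:=\{\lambda(1,x)\mid x\in K,\ \lambda\ge0\}$. Then $N(K)$ consists of the points $x$ such that $(1,x)=Ye_0$ for some symmetric matrix $Y$, indexed by $0,\dots,d$, with

$$Y_{ii}=Y_{00}\quad\text{and}\quad Y(e_0\pm e_i)\in\tilde K\qquad(i=1,\dots,d).$$

For a set $F$ of coordinates, put

$$K_F:=\mathrm{conv}\{x\in K\mid x_i=\pm1\text{ for all }i\in F\},$$

and let $N_0(K):=\bigcap_i K_{\{i\}}$. The following inclusions are standard.

LEMMA 2.1 (see [1, 10]). *If $|F|=k$, then* $\mathrm{conv}(K\cap\{\pm1\}^d)\subseteq N^k(K)\subseteq N_0^k(K)\subseteq K_F$.

*Proof.* The matrix $Y=(1,x)(1,x)^T$ shows that $N$ keeps every $\pm1$ point $x$ of $K$. Next, for any $Y$ as in the definition, $Ye_0$ is the average of the two vectors $Y(e_0\pm e_i)$, whose $i$th coordinate is $\pm$ their $0$th. Hence $N(K)\subseteq N_0(K)$, and this can be iterated because $N_0$ is monotone. Finally, for $i\in F$, induction gives $N_0^k(K)\subseteq (K_{F\setminus\{i\}})_{\{i\}}\subseteq K_F$. The last inclusion holds since $x_i=1$ and $x_i=-1$ define faces of the cube. ∎

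## 3. The cut polytope and the metric polytope

**3.1. Signings and lengths.** Let $G=(V,E)$ be a graph; loops and parallel edges are allowed. We write $\chi^A$ for the $0$–$1$ incidence vector of $A\subseteq E$, and $y(A):=\sum_{e\in A}y_e$. A *cut vector* is a vector $c=(s_us_v)_{uv\in E}$ with $s\in\{\pm1\}^V$, and $\mathrm{CUT}(G)$ is the convex hull of the cut vectors.

Given a *signing* $\sigma\in\{\pm1\}^E$, a walk is *odd* if the product of the signs along it is $-1$, and *even* otherwise. At a point $x\in[-1,1]^E$, the edge $e$ has *length*

$$y_e:=\tfrac12(1-\sigma_ex_e).$$

The polytope $\mathrm{MET}(G)$ consists of the points $x\in[-1,1]^E$ that satisfy, for every signing, the *circuit inequalities*

$$y(C)\ge1\quad\text{for all odd circuits }C.\tag{3.1}$$

These are the inequalities (3.1) of [8], with $D=\{e\in C\mid\sigma_e=-1\}$.

The edges that a closed walk traverses an odd number of times can be partitioned into circuits. So every odd closed walk contains an odd circuit, and we may equivalently require that all odd closed walks have length at least $1$.

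At a cut vector $c$, the length vector is $\chi^B$, where $B:=\{e\mid c_e\ne\sigma_e\}$. We call such a set $B$ a *cover*. Since $c$ has product $1$ on each circuit,

$$|B\cap C|\text{ is odd for every cover }B\text{ and every odd circuit }C.\tag{3.2}$$

In particular, $\mathrm{CUT}(G)\subseteq\mathrm{MET}(G)$.

*Switching* means multiplying $x$ coordinatewise by a cut vector. It clearly preserves $\mathrm{CUT}(G)$. It also preserves $\mathrm{MET}(G)$, because switching both $x$ and $\sigma$ changes neither the lengths nor the odd circuits.

**3.2. Contraction.** Fixing coordinates at $\pm1$ amounts to contracting the corresponding edges.

LEMMA 3.1. *For $F\subseteq E$, we have $\mathrm{CUT}(G)=\mathrm{MET}(G)_F$ if and only if $\mathrm{CUT}(G/F)=\mathrm{MET}(G/F)$.*

*Proof.* The first equality says that $\mathrm{CUT}(G)$ contains each $x\in\mathrm{MET}(G)$ that is $\pm1$ on $F$. Given such an $x$, choose a signing equal to $x$ on $F$. The edges of $F$ have length $0$, so $F$ contains no odd circuit. Propagating node signs along a spanning forest of $(V,F)$, we get a cut vector equal to $x$ on $F$. By switching, it is therefore enough to consider the points $x=(z,\mathbf 1)$ with $z\in[-1,1]^{E\setminus F}$.

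The cut vectors of $G$ equal to $1$ on $F$ are those of $G/F$, extended by ones. Thus $(z,\mathbf 1)\in\mathrm{CUT}(G)$ if and only if $z\in\mathrm{CUT}(G/F)$.

At $(z,\mathbf 1)$, an odd edge of $F$ has length $1$, so walks using it impose no condition. An even edge of $F$ affects neither length nor parity. The closed walks of $G/F$ are exactly those of $G$ with the edges of $F$ erased. Thus $(z,\mathbf 1)\in\mathrm{MET}(G)$ if and only if $z\in\mathrm{MET}(G/F)$. ∎

The next result is proved in section 5.

THEOREM 3.2 (see [3, 12]). *$\mathrm{CUT}(G)=\mathrm{MET}(G)$ if and only if $G$ has no $K_5$-minor.*

## 4. The index of a graph

In this section $G=(V,E)$ is a simple graph on $n$ nodes. For $\nu=N,N_0$, let $\nu^k(G)$ be the projection of $\nu^k(\mathrm{MET}(K_n))$ onto $\mathbf R^E$. As in [8], the *index* $\eta_N(G)$ is the least $k$ with $N^k(\mathrm{MET}(G))=\mathrm{CUT}(G)$, and the *projected index* $\eta^\pi_N(G)$ is the least $k$ with $N^k(G)=\mathrm{CUT}(G)$.

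THEOREM 4.1 (see [8]). *Let $F$ be a set of $k$ edges of $G$. Then $\mathrm{CUT}(G)=\mathrm{MET}(G)_F$ if and only if $G/F$ has no $K_5$-minor. In that case,*

$$\mathrm{CUT}(G)=\nu^k(\mathrm{MET}(G))=\nu^k(G)\qquad\text{for }\nu=N,N_0.$$

*Proof.* The equivalence follows from Lemma 3.1 and Theorem 3.2. By Lemma 2.1, $\nu^k(\mathrm{MET}(G))$ lies between $\mathrm{CUT}(G)$ and $\mathrm{MET}(G)_F$. So does $\nu^k(G)$, since the projection maps $\mathrm{CUT}(K_n)$ onto $\mathrm{CUT}(G)$ and $\mathrm{MET}(K_n)_F$ into $\mathrm{MET}(G)_F$. ∎

The equalities extend to the operators $N_+,N',N'_+$ of [8, 10], whose iterates lie between the integer hull and the iterates of $N$.

COROLLARY 4.2 (see [8]).

(i) *If $n\ge4$, then $\eta_N(G)\le n-4$.*

(ii) *Let $r\in\{1,2,3\}$, let $S\subseteq V$ induce a graph with no $K_{r+1}$-minor, and put $k:=\max(0,n-|S|+r-4)$. Then $\eta_N^\pi(G)\le k$. If $G-S$ has at most $4-r$ components, then also $\eta_N(G)\le k$.*

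*Proof.* (i) Contract nonloop edges until only four nodes remain or all edges are loops, and apply Theorem 4.1.

(ii) Suppose that $G-S$ has at most $4-r$ components. Then at most $k$ contractions in $G-S$ leave at most $4-r$ nodes outside $S$. A $K_5$-minor of the resulting graph would have $r+1$ branch sets inside $S$, which is impossible. Theorem 4.1 gives both bounds. To bound $\eta^\pi_N(G)$ in general, add all missing edges between nodes outside $S$, apply the case just proved, and project onto $\mathbf R^E$. ∎

For $r=1$ and a maximum stable set $S$, the bound in (ii) is $\max(0,n-\alpha(G)-3)$.

## 5. Proof of Theorem 3.2

Suppose first that $G$ has a $K_5$-minor. Extend its five branch sets to a partition of $V$ into five classes. Put $x_e:=1$ inside the classes and $x_e:=-\frac13$ between them. For any signing, an odd edge has length $1$ or $\frac13$. So a circuit violating (3.1) has exactly one odd edge, and this edge joins two classes. But then the circuit also has an even edge between classes, of length $\frac23$. Hence $x\in\mathrm{MET}(G)$.

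If $x$ were a convex combination of cut vectors, each of them would come from node signs that take a constant value $s_i$ on the $i$th branch set. Its sum over the ten edges of the minor would be $\frac12((\sum_i s_i)^2-5)\ge-2$. For $x$ this sum is $-\frac{10}3$. Thus $x\notin\mathrm{CUT}(G)$.

For the converse, suppose that $G$ has no $K_5$-minor and $\mathrm{CUT}(G)\neq\mathrm{MET}(G)$, with $m:=|E|$ as small as possible.

**5.1. Tight circuits.** Call a vertex of $\mathrm{MET}(G)$ *fractional* if it is not in $\mathrm{CUT}(G)$. Let $x$ be any fractional vertex. For each edge $e$, minimality has two consequences.

- By Lemma 3.1 with $F=\{e\}$, we have $-1<x_e<1$.
- The restriction of $x$ to $E\setminus\{e\}$ lies in $\mathrm{MET}(G\backslash e)=\mathrm{CUT}(G\backslash e)$. Hence some point $x^e\in\mathrm{CUT}(G)$ differs from $x$ exactly in coordinate $e$.

It follows that $G$ is simple. Indeed, (3.1) forces the value $1$ on loops and equal values on parallel edges, so $x$ and $x^e$ could not differ in such a coordinate alone.

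Choose $\sigma_e$ so that $e$ is longer at $x^e$ than at $x$. A circuit inequality that involves $e$ and holds with equality at $x$ must give $e$ the sign $\sigma_e$, for otherwise $x^e$ would violate it. So this one signing $\sigma$ accounts for all inequalities that hold with equality at $x$. From now on, parities and covers refer to $\sigma$, and $y$ is the length vector at $x$. All entries of $y$ are positive.

An odd circuit $C$ is *tight* if $y(C)=1$. Since $x$ is a vertex, it has a *basis*: a set $\mathcal C$ of $m$ tight circuits with linearly independent incidence vectors. As $G$ is simple, $m\ge3$. So $G$ has several circuits, and none of them is all of $E$. Let $r_e$ be the number of members of $\mathcal C$ containing $e$.

The first lemma uses the inequality of de Bruijn and Erdős [4], with the summation proof usually attributed to Motzkin or Conway.

LEMMA 5.1. *Every edge $e$ is missed by some $C\in\mathcal C$, and $|C|=r_e$ for each such $C$. In particular, $r_e\ge3$.*

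*Proof.* Write $x^e$ as a convex combination of cut vectors with positive coefficients. On $E\setminus\{e\}$, this expresses $y$ as a convex combination of vectors $\chi^{B\setminus\{e\}}$, where the sets $B$ are covers. By (3.2), each of these covers meets each tight circuit missing $e$ exactly once.

These vectors of $\mathbf R^{m-1}$ thus satisfy $m-r_e$ independent equations, and lie in an affine space of dimension $r_e-1$. By Carathéodory's theorem, at most $r_e$ of them are needed. Since $y>0$, the corresponding covers together contain $E\setminus\{e\}$. Hence $|C|\le r_e$ whenever $C\in\mathcal C$ misses $e$.

Summing over the pairs $(C,e)\in\mathcal C\times E$ with $e\notin C$, we obtain

$$m=\sum_{(C,e)}\frac1{m-|C|}\le\sum_{(C,e)}\frac1{m-r_e}=|\{e\mid r_e<m\}|\le m.$$

So equality holds throughout, term by term. ∎

LEMMA 5.2. *Every tight circuit belongs to $\mathcal C$, and every vertex of $\mathrm{MET}(G)$ adjacent to $x$ is a cut vector.*

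*Proof.* A further tight circuit could be exchanged into $\mathcal C$. If there is no further tight circuit, an adjacent vertex satisfies exactly $m-1$ of the inequalities of $\mathcal C$ with equality. So, if either assertion fails, some fractional vertex $x'$ (possibly $x$) has a basis that shares exactly $m-1$ inequalities with $\mathcal C$. Say the inequality on the circuit $C$ is replaced by one on $C'$.

Since $r_e\ge3$ for all $e$, every edge occurs in a shared inequality. Hence $x$ and $x'$ have the same signing, and so $C\ne C'$. Choose $e\in C\setminus C'$ and a circuit $D\in\mathcal C$ missing $e$. Then $D$ is in both bases. Lemma 5.1, applied to each basis, gives $|D|=r_e$ and $|D|=r_e-1$, a contradiction. ∎

LEMMA 5.3. *Every edge lies on three tight circuits, no two of which share another edge.*

*Proof.* By Lemma 5.2, releasing the equation of one circuit $C\in\mathcal C$ leads from $x$ along an edge of the polytope to a cut vector. Its cover $B_C$ meets every other tight circuit exactly once. The number $d_C:=|B_C\cap C|-1$ is positive and, by (3.2), even. For each edge $f$ we have

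$$\sum_{C\in\mathcal C:\,f\in C}\frac{\chi^{B_C}-y}{d_C}=\chi^{\{f\}},\tag{5.1}$$

because both sides have the same inner product with $\chi^D$ for every $D\in\mathcal C$.

Fix an edge $e$. Coordinate $e$ of (5.1), with $f=e$, gives

$$\sum_{C\in\mathcal C:\,e\in C\cap B_C}\frac1{d_C}>1.$$

As $d_C\ge2$, at least three tight circuits $C$ satisfy $e\in C\cap B_C$. Suppose that two of them share an edge $f\ne e$.

Some $D\in\mathcal C$ contains $e$ and misses $f$. Otherwise, a member missing $f$ would miss both edges, giving $r_e=r_f$ by Lemma 5.1. Then $e$ and $f$ would lie in exactly the same members of $\mathcal C$, although the incidence matrix of $\mathcal C$ is nonsingular.

Now consider the $r_f=|D|$ covers $B_C$ with $f\in C$. Each contains exactly one edge of $D$. Together they contain all of $D$, by (5.1) and $y>0$. So only one of them contains $e$, a contradiction. ∎

**5.2. The link of a node.** Linear independence also restricts how tight circuits meet in nodes.

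LEMMA 5.4. *If at least two tight circuits pass through the distinct nodes $v$ and $w$, then exactly one $v$–$w$ path is contained in all tight circuits through $v$ and $w$.*

*Proof.* Each such circuit consists of an even and an odd $v$–$w$ path. Let $PQ$ and $P'Q'$ be two of the circuits, with $P,P'$ even. The closed walks $PQ'$ and $P'Q$ are odd and have total length $2$. Each contains an odd circuit, of length at least $1$. Since $y>0$, both walks are themselves tight circuits.

Thus any of the even paths forms a tight circuit with any of the odd paths. Two different even paths $P,P'$ and two different odd paths $Q,Q'$ would give four distinct tight circuits with

$$\chi^{PQ}+\chi^{P'Q'}=\chi^{PQ'}+\chi^{P'Q},$$

contrary to Lemma 5.2. So all the circuits share their even path, or all share their odd path. Being distinct, they cannot share both. ∎

Fix a nonisolated node $v$. Its *link* $L$ is the simple graph on the neighbors of $v$ in which $u$ and $u'$ are adjacent when some tight circuit contains the path $uvu'$. By Lemma 5.3, $L$ has minimum degree at least three, so it has a $K_4$-minor (Lemma A.1). It remains to show that $L$, with $v$ joined to all its nodes, is a minor of $G$.

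Call a node $w\ne v$ *shared* if it lies on at least two tight circuits through $v$, and let $P_w$ be the $v$–$w$ path given by Lemma 5.4. Every node $w'\neq v$ of $P_w$ is shared, and $P_{w'}$ is an initial segment of $P_w$, since two distinct circuits have at most one $v$–$w'$ path in common. Likewise, by Lemma 5.3, each neighbor $u$ of $v$ is shared and $P_u$ is the edge $vu$. Hence the sets

$$V_u:=\{w\text{ shared}\mid P_w\text{ starts with the edge }vu\}$$

are pairwise disjoint and connected, and $u\in V_u$.

For each edge $uu'$ of $L$, choose a tight circuit $C$ containing $uvu'$. A shared node $w$ of $C$ has $P_w\subseteq C$, so it lies in $V_u\cup V_{u'}$. The path $C-v$ therefore contains a subpath from $V_u$ to $V_{u'}$ with no shared inner node. Different edges of $L$ use different circuits, so these subpaths are internally disjoint.

Contract each set $V_u$ to a node and each subpath to an edge. This gives $L$, with $v$ adjacent to all its nodes, as a minor of $G$. Hence $G$ has a $K_5$-minor, and this contradiction proves Theorem 3.2. ∎

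## Appendix. Graphs of minimum degree three

LEMMA A.1 (see [5]). *A simple graph $H$ of minimum degree at least three has a $K_4$-minor.*

*Proof.* We may assume that $H$ is connected. A shortest circuit is chordless, so it misses some node. Hence there is a nonempty connected node set $U$ such that $H-U$ contains a circuit $C$; choose $U$ maximal. For every node $t\notin U$ with a neighbor in $U$, the graph $H-U-t$ is a forest, and so $t$ lies on $C$.

Fix one such $t$. The forest $H-U-t$ has at least two nodes, hence two nodes of degree at most one. Both must have a neighbor in $U$. So three nodes of $C$ have neighbors in $U$, and contracting $U$ yields a $K_4$-minor. ∎
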